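\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\qed}{\hfill\rule{2.5mm}{2.5mm}\medskip}

\begin{document}

\begin{center}
{\large\bf Label-Free Newton Methods Cannot Beat the Worst-Case Rate $1/t^2$\\ for Mixture Weights}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\bf Abstract}
\smallskip
Newton methods often fit mixture weights in a few dozen iterations, however large the support set. We show that this behavior has no worst-case counterpart. Consider the exact-arithmetic methods that treat observations and components without regard to their labels and that may, in one step, multiply any number of matrices or solve any linear system. Their tuning constants may be chosen with full knowledge of the problem. For every $t$ we construct a fixed support mixture problem, of size polynomial in $t$, on which all such methods leave a loglikelihood deficit of at least $\{34(t+1)\}^{-2}$ per observation after $t$ steps. The class contains the Penalized Dual algorithm of Pilla, Bartolucci and Lindsay. A bound of the same order holds for normal mixtures of growing dimension. A gradient method attains the rate up to logarithmic factors, so the exponent is exact. The exponent is also optimal among all parallel algorithms, unless every polynomial-time problem has circuits of quasi-polynomial size and arbitrarily small polynomial depth. In both models, and under the same hypothesis in the second, packing and covering linear programs require essentially $1/\varepsilon$ rounds.

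\section{Introduction}

The nonparametric maximum likelihood estimator of a mixing distribution is usually computed by fixing a large set of support points and maximizing over their weights. The problem is concave, but the EM algorithm is very slow on it. Pilla, Bartolucci and Lindsay (2006) proposed applying Newton's method to a penalized form of the dual problem. For their mortality data, enlarging the support set from ten to about a thousand points raised the number of EM iterations from 1,238 to 113,081. The Newton count stayed between 25 and 27. They also observed linear convergence where EM converged sublinearly.

Such results suggest a general principle: with second-order information, the number of iterations should be almost independent of the size of the problem and logarithmic in the accuracy. The usual lower bounds of optimization do not test this principle. They hide the objective behind an oracle, or use the fact that a gradient carries information over only a short distance. A Newton method holds the whole likelihood matrix, and one linear solve couples every weight to every other.

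In this article we show that the principle is false. Among guarantees that depend only polylogarithmically on the size of the problem, linear solves do not improve the exponent that gradients already achieve.

\subsection{Statistical Framework}

Let ${\bf y}_1,\dots,{\bf y}_d$ be the distinct observations, with counts $n_i\ge1$, total $n$ and frequencies $a_i=n_i/n$. Let $f_1,\dots,f_m$ be the component densities, and assume that each observation has positive density under some component. For $x\in\Re_+^m$ write $g_i(x)=\sum_jx_jf_j({\bf y}_i)$ and $|x|=\sum_jx_j$. The {\em fixed support problem} is to maximize
\[
 l(\pi)=\sum_{i=1}^d n_i\log g_i(\pi)
\]
over probability vectors $\pi$. We measure error by the {\em deficit} per observation,
\[
 \Lambda(\pi)=n^{-1}\{l(\widehat\pi)-l(\pi)\},
\]
where $\widehat\pi$ is a maximizer. Put $D_j(x)=\sum_ia_if_j({\bf y}_i)/g_i(x)$. The supremum of the gradient function of Lindsay (1983) is $\Psi(\pi)=n\{\max_jD_j(\pi)-1\}$. Concavity gives $\Psi(\pi)\ge n\Lambda(\pi)$, so a lower bound for $\Lambda$ also delays the usual stopping rule.

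\subsection{Main Results}

\begin{enumerate}
\item Section \ref{s:model} defines {\em matrix methods}. They are deterministic, work in exact arithmetic and never use the label of an observation or component. Subject to this, they may solve arbitrary linear systems and use ideal tuning constants.

\item Section \ref{s:claims} converts a layered system of polynomial identities into a mixture problem. With $N$ layers, any weights whose deficit is below $(34N)^{-2}$ reveal the value that the identities determine.

\item Section \ref{s:lower} contains the main theorem. For each $t$ there is a problem of size polynomial in $t$ on which every matrix method has deficit at least $\{34(t+1)\}^{-2}$ after $t$ steps. No complexity assumption is used. Bounds of the same order follow for the Penalized Dual algorithm and for normal mixtures in growing dimension. For packing and covering programs, relative error $\varepsilon$ takes $\Omega(1/\varepsilon)$ steps.

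\item Section \ref{s:upper} shows that the exponent is exact: a gradient method reaches deficit $\varepsilon$ on every problem in $O\{\varepsilon^{-1/2}\log^2(2m/\varepsilon)\}$ steps.

\item Section \ref{s:parallel} removes the restriction on labels and allows randomization. If any parallel algorithm with quasi-polynomial work improves the exponent, then every polynomial-time problem has circuits of quasi-polynomial size and depth $O(\ell^\eta)$ for every $\eta>0$, where $\ell$ is the input length.
\end{enumerate}
Section \ref{s:disc} discusses the scope of the results. Proofs are in the Appendix.

\subsection{Relevant Literature}

Second-order algorithms for mixture weights include interior point methods (Koenker and Mizera, 2014), sequential quadratic programming (Kim et al., 2020), cubic regularization (Wang, Ibrahim and Mazumder, 2021) and semismooth Newton methods (Zhang et al., 2022). The deficit of EM from a uniform start is at most $(\log m)/t$; see Zhao (2022). Accelerated methods for related problems were studied by Hanzely, Richt\'arik and Xiao (2021) and by Criado, Mart\'{\i}nez-Rubio and Pokutta (2022).

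The closest recent work is Diakonikolas and Kornowski (2026). They solve packing and covering programs in parallel with nearly linear dependence on $1/\varepsilon$, and prove a nearly matching oracle lower bound. The oracle bounds of Arjevani, Shamir and Shiff (2019) for second-order methods concern general smooth functions. Our algorithms, in contrast, are given the entire matrix. Lower bounds for interior point methods, such as that of Allamigeon, Gaubert and Vandame (2022), concern methods that follow a central path. Trevisan and Xhafa (1998) showed that exact positive linear programming is P-complete, and Kyng, Wang and Zhang (2020) gave a conditional lower bound on total work. We know of no earlier result that determines the accuracy exponent when linear solves have unit cost.

Several tools are borrowed. Claim systems are an abstract form of the sum-check protocol (Lund et al., 1992). The curve in Section \ref{s:linear} adapts the inner product protocol of Aaronson and Wigderson (2009), and Section \ref{s:parallel} uses the protocol of Goldwasser, Kalai and Rothblum (2015). Proof systems have been used before to show that linear programs are hard (Kalai, Raz and Regev, 2016). Hiding a translation from label-free algorithms goes back to Cai, F\"urer and Immerman (1992), and was used for round lower bounds by Berkholz and Nordstr\"om (2016). Matrix methods are close to the walk refinement of Lichter, Ponomarenko and Schweitzer (2019). What is new is a construction in which the hidden quantity resists matrix inversion and yet has an effect of order $N^{-2}$, the largest possible up to logarithms, on a mixture likelihood.

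\section{Matrix Methods for the Fixed Support Problem}\label{s:model}

Let $\cI$ be the disjoint union of the $d$ observations and the $m$ components. All matrices below are indexed by $\cI\times\cI$, and vectors are stored on the diagonal. Let $F$ have entry $f_j({\bf y}_i)$ in the row of observation $i$ and the column of component $j$, and zeros elsewhere.

\medskip
\noindent{\sf Definition 1 (Matrix method):} A matrix method keeps a finite list of real matrices. The list starts with the identity, $F$, and the diagonal matrix of counts, which is zero at the components.
\begin{enumerate}
\item At no cost, the method may append the transpose of a stored matrix. It may also append the matrix with entries $\phi\{B_1(x,y),\dots,B_r(x,y)\}$, where $B_1,\dots,B_r$ are stored and $\phi$ is any function.
\item In one {\em step}, it may append any finite collection of products, of any lengths, of matrices stored before that step.
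\item Its output is the diagonal of a stored matrix, restricted to the components.
\end{enumerate}
The functions and products may be chosen with full knowledge of the problem.

\medskip
The all-ones matrix $J$ is free. The vector $Bv$ is the diagonal of $B\,\diag(v)J$, so it costs one step, and an EM iteration costs two. By the Cayley--Hamilton theorem, the inverse of a matrix is a polynomial in that matrix. Hence a linear solve costs one step, as does the pseudo-inverse or any spectral function of a symmetric matrix.

Every scalar is free, because it can be built into $\phi$. This covers exact line searches, penalty and barrier parameters, trust region multipliers, and exact optimization over the span of all earlier directions. Thresholding is free as well. Thus an iteration of an extrapolated EM, quasi-Newton, barrier or semismooth Newton method costs a bounded number of steps, provided the starting point is label-free, for example uniform.

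The Penalized Dual algorithm applies damped Newton iterations in $(z,\gamma)$, and then in $z$ alone, to
\[
 \mathcal K(z,\gamma)=\sum_ia_iz_i-\frac1\gamma\sum_jp_j^{\gamma},\qquad p_j=\sum_ie^{z_i}f_j({\bf y}_i).
\]
It starts from the explicit solution at $\gamma=1$ and returns weights proportional to $p_j^\gamma$. Appendix A.1 shows that $t$ iterations cost at most $3t+2$ steps.

\medskip
\noindent{\em Remark 1:} The definition excludes random choices and ties broken by label. It also does not count the exact solution of an inequality-constrained subproblem as one step. Section \ref{s:parallel} covers algorithms that use these devices.

\section{Mixture Problems Built from Claim Systems}\label{s:claims}

Let $q$ be a power of two, $\FF$ the field with $q$ elements, and $\cP_D$ the polynomials over $\FF$ of degree at most $D$, where $D\ge1$. Fix a nontrivial additive character $\chi:\FF\to\{-1,1\}$. The average of $\chi(cv)$ over $c\in\FF$ is $1$ if $v=0$ and $0$ otherwise.

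\medskip
\noindent{\sf Definition 2 (Claim system):} A claim system of length $N\ge1$, degree $D$ and width $M$ consists of the following.
\begin{enumerate}
\item Disjoint sets of {\em states} $S_0=\{s_0\},S_1,\dots,S_N$, each of size at most $M$.
\item For each $s\in S_k$ with $k<N$, a successor $s*r\in S_{k+1}$ for every $r\in\FF$, and a map $\val_s:\cP_D\to\FF$.
\item A {\em true value} $u(s)\in\FF$ for every state. For each $s\notin S_N$ there must be a $P_s\in\cP_D$ with
\begin{equation}\label{e:consistent}
 \val_s(P_s)=u(s),\qquad P_s(r)=u(s*r)\quad\mbox{for all }r\in\FF.
\end{equation}
\end{enumerate}

We think of $P$ as evidence for the claim $u(s)=\val_s(P)$. If this claim is false, then $P\neq P_s$. Hence all but at most $D$ of the claims $u(s*r)=P(r)$ are false too.

\subsection{The Associated Mixture Problem}

The sample space consists of two cells called {\sf start} and {\sf end}, together with the cells $(s,c,\sigma)$ for $s\neq s_0$, $c\in\FF$ and $\sigma=\pm1$. Write $e_{\sf start}$ and $e_{\sf end}$ for the two point masses. For $s\ne s_0$ and $v\in\FF$, let $e^{\pm}_{s,v}$ be uniform on the $q$ cells $(s,c,\pm\chi(cv))$. Set $e^-_{s_0,v}=e_{\sf start}$ for all $v$. There are three kinds of components.
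\begin{enumerate}
\item For $s\notin S_N$ and $P\in\cP_D$, the {\em move} $(s,P)$ has distribution
\[
 \frac12\,e^-_{s,\val_s(P)}+\frac1{2q}\sum_{r\in\FF}e^+_{s*r,\,P(r)} .
\]
\item For $s\in S_N$, the {\em terminal} component has distribution $\frac12e^-_{s,u(s)}+\frac12e_{\sf end}$.
\item For $s\ne s_0$, the {\em filler} is uniform on the $2q$ cells of $s$.
\end{enumerate}
Let $\rho(s)$ be the probability that a walk from $s_0$, with independent uniform choices of $r$, visits $s$. The observed counts are $qM$ at each of {\sf start} and {\sf end}, and $\lfloor M\rho(s)\rfloor+1$ at $(s,c,\sigma)$. The problem depends on the true values only through those on $S_N$.

\subsection{What a Good Fit Reveals}

Given weights $\pi$, let $X(\pi)$ be the total weight of the moves $(s_0,P)$ with $\val_{s_0}(P)=u(s_0)$. Let $Y(\pi)$ be the total weight of the other moves at $s_0$.

\begin{lemma}\label{l:embed}
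Suppose that $q\ge12DN$. Then $n\le 2qM(2N+1)$, and some $\widehat\pi$ with $Y(\widehat\pi)=0$ satisfies $g(\widehat\pi)=a$. Every probability vector $\pi$ with $Y(\pi)\ge X(\pi)$ satisfies
\[
 \|g(\pi)-a\|_1\ge\frac1{24N}\qquad\mbox{and}\qquad\Lambda(\pi)\ge\frac1{(34N)^2}.
\]
\end{lemma}

\noindent{\em Remark 2:} The characters are what make the exponent sharp. With one cell for each pair $(s,v)$, data that did not disclose $u(s)$ would have to be spread over $q$ values, of which only one is used. This would dilute the signal by a factor $q\ge N$. Here $e^+_{s,v}+e^-_{s,v}$ does not depend on $v$, so the data disclose nothing and there is no dilution.

\section{A Lower Bound on the Rate of Convergence}\label{s:lower}

\subsection{A Linear Claim System}\label{s:linear}

Given $N$, let $q$ be the power of two in $[144N,288N)$, and take $D=12$. Let $E$ be the 49-dimensional space of $7\times7$ matrices over $\FF$. Fix distinct $r_1,\dots,r_7\in\FF$. Let $\omega(r)$ be the column vector of Lagrange polynomials for these nodes, so that $\omega(r_i)$ is the $i$th unit vector.

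Take $S_1,\dots,S_N$ to be copies of $\FF\times\FF^7$, and let $s_0$ be a pair $(r_1,b)$ with $b\neq0$. Thus $M=q^8$. Choose invertible linear maps $G_0,\dots,G_N$ of $E$. To the state $s=(r,b)\in S_k$ attach the vector
\[
 \lambda_s=G_k\{\omega(r)b^T\}\in E .
\]
Note that $\lambda_{s_0}\ne0$. For $k<N$ put $Z_s=G_{k+1}^{-1}\lambda_s$ and define, for $r\in\FF$,
\[
 s*r=(r,Z_s^T\omega(r)),\qquad C_s(r)=G_{k+1}\{\omega(r)\omega(r)^TZ_s\},\qquad \val_s(P)=\sum_{i=1}^7P(r_i).
\]
The curve $C_s$ is a polynomial of degree at most 12 with coefficients in $E$, and
\begin{equation}\label{e:curve}
 C_s(r)=\lambda_{s*r},\qquad \sum_{i=1}^7C_s(r_i)=\lambda_s .
\end{equation}
Take all true values to be zero, so that (\ref{e:consistent}) holds with $P_s=0$.

Let $V_s\subset E$ be the span of the coefficients of $C_s$. For $s\in S_N$ let $V_s$ be the span of $\lambda_s$. In all cases $\lambda_s\in V_s$ and $\dim V_s\le13$.

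\begin{lemma}\label{l:generic}
The maps $G_k$ can be chosen so that $V_s\cap V_{s'}=\{0\}$ whenever $s\in S_k$, $s'\in S_{k'}$ and $k'\ge k+2$.
\end{lemma}

Fix such a choice, and form the associated mixture problem.

\subsection{Invariance under Matrix Products}

An index $x\in\cI$ that belongs to a state $s\in S_k$ is given {\em level} $k$ and the subspace $V(x)=V_s$. This applies to the cells, the moves, the terminal component and the filler of $s$. The cells {\sf start} and {\sf end} have level $0$ and subspace $\{0\}$.

The additive group of linear forms $\delta:E\to\FF$ acts on $\cI$ by
\[
 (s,c,\sigma)\mapsto\bigl(s,c,\sigma\chi\{c\,\delta(\lambda_s)\}\bigr),\qquad (s,P)\mapsto(s,P+\delta\circ C_s),
\]
with all other indices fixed. The action preserves levels and subspaces. The image $\delta x$ depends only on the restriction of $\delta$ to $V(x)$. The action is a symmetry of everything in the problem except the terminal components.

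\medskip
\noindent{\sf Definition 3 (Invariance up to level $h$):} A form $\delta$ is {\em $h$-admissible} for $(x,y)$ if it vanishes on $V(z)$ for each $z\in\{x,y\}$ of level greater than $h$. The class $\cA_h$ consists of the matrices $B$ such that $B(\delta x,\delta y)=B(x,y)$ whenever $\delta$ is $h$-admissible for $(x,y)$.

\medskip
Clearly $\cA_h\subset\cA_{h-1}$, and $\cA_h$ is closed under the free operations of Definition 1. The next lemma shows that a step loses only one level, however long its products are.

\begin{lemma}\label{l:product}
(a) The three initial matrices belong to $\cA_{N-1}$. (b) For $h\ge1$, every product of matrices in $\cA_h$ belongs to $\cA_{h-1}$.
\end{lemma}

\subsection{The Main Theorem}

\begin{theorem}\label{t:main}
For every integer $t\ge1$ there is a fixed support problem with $d\le n=O(t^{10})$ and $m=O(t^{22})$ such that the weights $\pi$ returned by any matrix method with at most $t$ steps satisfy
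\[
 \Lambda(\pi)\ge\frac{1}{\{34(t+1)\}^2}.
\]
Its components are probability distributions on the $d$ observed cells. With $68$ in place of $34$, the same statement holds for a problem whose components are normal densities $N(\theta_j,I)$ on $\Re^{d+1}$.
\end{theorem}

Since $\log(dmn)=O\{\log(t+1)\}$, no matrix method has a guarantee $\Lambda\le C\log^{\kappa}(dmn)\,t^{-\nu}$ with $\nu>2$. In particular, none converges linearly with constants that are polylogarithmic in the size of the problem.

\begin{corollary}\label{c:pd}
For every $t\ge1$ there is a problem of size polynomial in $t$ on which the Penalized Dual algorithm, in exact arithmetic, has $\Lambda\ge\{102(t+1)\}^{-2}$ and $\Psi>1$ for its first $t$ iterations. This holds for all step lengths and all choices of the penalty parameters.
\end{corollary}

The same problems give a bound for linear programming. Consider the packing and covering programs
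\begin{equation}\label{e:lp}
 \max\{|x|:\ x\ge0,\ g(x)\le a\},\qquad \min\{|x|:\ x\ge0,\ g(x)\ge a\}.
\end{equation}

\begin{corollary}\label{c:lp}
For the first problem of Theorem \ref{t:main}, both programs in (\ref{e:lp}) have value $1$. No matrix method with at most $t$ steps returns a feasible point of either program whose value is within less than $1/\{48(t+1)\}$ of $1$.
\end{corollary}

\noindent{\em Remark 3:} In these problems the fitted values $a$, and hence the dual solution, are known in advance. All of the difficulty lies in recovering the weights, which is the task that the power penalty was designed for. The many ties in the matrix are not essential. If the output of a given method is continuous in $F$ at the normal problem, then half of the bound persists on a neighborhood of that problem.

\section{Attaining the Rate}\label{s:upper}

The following is the interior gradient scheme of Auslender and Teboulle (2006), with an entropy distance and a floor on the weights. We include it to show that Theorem \ref{t:main} is sharp, and claim no priority for accelerated rates.

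\medskip
\noindent{\sf Algorithm 1.} Given $\tau\in(0,1)$, put
\[
 H=\lceil8\log(4m/\tau^3)\rceil,\quad \beta=8H\tau,\quad \zeta=\tau^2/m,\quad T=\lceil\tau^{-1}\log(m/\tau^2)\rceil .
\]
Start from $x^0=z^0=(1,\dots,1)$. For $k=0,\dots,T-1$ compute
\begin{align*}
 y^k&=(1-\tau)x^k+\tau z^k,\\
 z^{k+1}_j&=\max\bigl(\zeta,\ z^k_j\exp[\{D_j(y^k)-1\}/(4\beta)]\bigr),\\
 x^{k+1}&=(1-\tau)x^k+\tau z^{k+1}.
\end{align*}
Return $\pi=x^T/|x^T|$, the normalized last iterate.

\medskip
An iteration costs two matrix--vector products.

\begin{theorem}\label{t:upper}
There is an absolute constant $c_0>0$ such that, for every fixed support problem and every $\varepsilon\in(0,1)$, Algorithm 1 with $\tau=c_0\sqrt\varepsilon/\log(2m/\varepsilon)$ returns $\Lambda(\pi)\le\varepsilon$. It uses $O\{\varepsilon^{-1/2}\log^2(2m/\varepsilon)\}$ iterations.
\end{theorem}

\section{General Parallel Algorithms}\label{s:parallel}

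We now model an algorithm as a family of Boolean circuits with fan-in two. The input is a problem with rational entries and bit length $S$, and an accuracy $\varepsilon$. Randomized circuits with success probability $2/3$ are allowed. Call the family {\em $\alpha$-fast}, for $\alpha\ge0$, if for some constant $\kappa$ its size and depth are
\[
 \exp[O\{\log^\kappa(S/\varepsilon)\}]\qquad\mbox{and}\qquad O\{\varepsilon^{-\alpha}\log^\kappa(S/\varepsilon)\}.
\]
Linear systems can be solved in polylogarithmic depth. So this model, too, charges almost nothing for a Newton iteration.

\begin{theorem}\label{t:parallel}
Suppose that one of the following tasks has an $\alpha$-fast algorithm.
\begin{enumerate}
\item[(a)] Finding weights with $\Lambda(\pi)\le\varepsilon$, for some $\alpha<1/2$.
\item[(b)] Approximating $l(\widehat\pi)/n$ to within $\varepsilon$, for some $\alpha<1/2$.
\item[(c)] Finding a feasible point with relative error at most $\varepsilon$ for packing programs, or for covering programs, for some $\alpha<1$.
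\end{enumerate}
Then, for every $\eta>0$, every language in {\rm P} has circuits of size $\exp(\log^{O(1)}\ell)$ and depth $O(\ell^\eta)$ on inputs of length $\ell$.
\end{theorem}

The theorem is an implication. It becomes a lower bound under the unproved hypothesis that some polynomial-time problem needs depth $\ell^{\Omega(1)}$ even with quasi-polynomially many gates. This is a stronger assumption than ${\rm P}\neq{\rm NC}$, in the spirit of the strict P-completeness of Condon (1994). It specifies no exponent, yet it yields the exact exponents $1/2$ and $1$, because any improvement could be applied repeatedly to its own circuit.

\section{Discussion}\label{s:disc}

For mixture weights, the best worst-case rate of label-free methods with polylogarithmic dependence on size is $t^{-2}$, up to logarithmic factors, whether or not linear solves are allowed. The reason is that a linear solve does not see the constraint $\pi\ge0$. In our construction only nonnegativity transmits the true values from one layer to the next, and a step crosses at most one layer.

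The results do not conflict with the experiments of Pilla, Bartolucci and Lindsay (2006), or with eventual linear convergence on a fixed problem. They show that a general explanation of the small iteration counts must use more than concavity and positivity. Smoothness of the kernel in a fixed dimension is the natural candidate, and our theorems say nothing about that case.

Two questions remain open. Theorem \ref{t:main} forces $\Omega(d^{1/10})$ steps at inverse polynomial accuracy, whereas about $\sqrt d$ linear solves, up to logarithmic factors, suffice for linear programs (Lee and Sidford, 2014). We have not tried to optimize the exponent $1/10$, and do not know the correct one. We also do not know whether quasi-polynomial size can be replaced by polynomial size in both the hypothesis and the conclusion of Theorem \ref{t:parallel}.

\bigskip
\centerline{\large\bf Appendix: Technical Derivations}
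\setcounter{equation}{0}\def\theequation{A.\arabic{equation}}
\medskip

\noindent{\bf A.1 The Penalized Dual Algorithm as a Matrix Method}
\smallskip

Regard $F$ as its $d\times m$ block. Put $w=\exp(z)$, $W=\diag(w)$ and $p=F^Tw$, and apply powers and logarithms to vectors entrywise. Then
\begin{gather*}
 \nabla_z\mathcal K=a-WFp^{\gamma-1},\qquad \partial_\gamma\nabla_z\mathcal K=-WF(p^{\gamma-1}\log p),\\
 \nabla_z^2\mathcal K=-\diag(WFp^{\gamma-1})-(\gamma-1)WF\,\diag(p^{\gamma-2})F^TW .
\end{gather*}
One step computes $p$, and a second computes these three arrays. The Newton direction solves
\[
 (\nabla_z^2\mathcal K)\,\Delta z=-\nabla_z\mathcal K-\Delta\gamma\,\partial_\gamma\nabla_z\mathcal K .
\]
The increment $\Delta\gamma$ is a scalar, which is zero when $\gamma$ is held fixed. So $\Delta z$ costs a third step. The starting point $w_i=a_i/\sum_jf_j({\bf y}_i)$ and the final weights cost one step each. The total for $t$ iterations is $3t+2$. Damping, and discarding constraints by a threshold on $p_j$, cost nothing.

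\bigskip
\noindent{\bf A.2 Proofs of the Lower Bound for Matrix Methods}
\smallskip

{\em Proof of Lemma \ref{l:embed}.} On each $S_k$ the numbers $\rho(s)$ sum to one. The cells of each level $k\ge1$ therefore have total count at most $2q\cdot2M$. Hence $n\le2qM(2N+1)$, and the common frequency $a_*=qM/n$ of {\sf start} and {\sf end} is at least $1/(6N)$.

Give weight $2qM\rho(s)/n$ to the move $(s,P_s)$ for $s\notin S_N$, and to the terminal component of $s$ for $s\in S_N$. Then {\sf start} and {\sf end} each receive mass $a_*$. By (\ref{e:consistent}), the cells of $s\ne s_0$ receive
\[
 \frac{qM\rho(s)}{n}\,\{e^+_{s,u(s)}+e^-_{s,u(s)}\},
\]
which is $M\rho(s)/n$ per cell. The filler supplies the nonnegative remainder. This gives $g(\widehat\pi)=a$ and $Y(\widehat\pi)=0$. The weights sum to one because $a$ and all components are probability vectors. It follows that $\widehat\pi$ is a maximizer, and that $\Lambda(\pi)$ is the Kullback--Leibler divergence of $g(\pi)$ from $a$.

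Define a function on the cells by
\[
 \varphi(s,c,\sigma)=\sigma\chi\{c\,u(s)\},\qquad\varphi({\sf start})=-\tfrac12,\qquad\varphi({\sf end})=1 .
\]
The counts do not depend on $\sigma$, so $\langle\varphi,a\rangle=a_*/2$. For $s\ne s_0$, orthogonality gives $\langle\varphi,e^\pm_{s,v}\rangle=\pm1\{v=u(s)\}$. Thus $\varphi$ has mean zero under fillers and terminal components. Under a move $(s,P)$ with $s\neq s_0$ its mean is
\[
 -\frac12\,1\{\val_s(P)=u(s)\}+\frac1{2q}\,\#\{r:P(r)=P_s(r)\}.
\]
This is at most $0$ if $\val_s(P)=u(s)$. Otherwise $P\ne P_s$, and it is at most $D/(2q)$. For $s=s_0$ the first term is replaced by $-1/4$. The mean is then at most $1/4$ for a true claim and at most $-1/4+D/(2q)$ for a false one. Therefore
\[
 \langle\varphi,g(\pi)\rangle\le\frac{X(\pi)-Y(\pi)}4+\frac D{2q}.
\]
If $Y(\pi)\ge X(\pi)$, then since $|\varphi|\le1$,
\[
 \|g(\pi)-a\|_1\ge\frac{a_*}2-\frac D{2q}\ge\frac1{12N}-\frac1{24N}=\frac1{24N}.
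\]
Pinsker's inequality gives $\Lambda(\pi)\ge1/(1152N^2)\ge(34N)^{-2}$.\qed

{\em Proof of Lemma \ref{l:generic}.} Choose the $G_k$ independently and uniformly among the invertible linear maps of $E$. For $s\in S_k$, the space $V_s$ depends only on $G_k$ and, if $k<N$, on $G_{k+1}$. So $V_s$ and $V_{s'}$ are independent when $k'\ge k+2$.

Composing the maps that define $V_{s'}$ on the left with a fixed invertible $G$ does not change their joint law. It leaves $Z_{s'}$ unchanged, when this is defined, and replaces $V_{s'}$ by $GV_{s'}$. Hence all nonzero vectors of $E$ are equally likely to lie in $V_{s'}$. The common probability is at most $(q^{13}-1)/(q^{49}-1)\le q^{-36}$.

Since $V_s$ has at most $q^{13}$ elements, $\Pr(V_s\cap V_{s'}\ne\{0\})\le q^{-23}$. There are at most $\{(N+1)q^8\}^2\le q^{18}$ pairs of states. The total failure probability is at most $q^{-5}<1$.\qed

{\em Proof of Lemma \ref{l:product}.} (a) Every $\delta$ permutes the observations, permutes the components and preserves the counts. This settles the two diagonal matrices.

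For $s\ne s_0$, the action carries $e^\pm_{s,v}$ to $e^\pm_{s,v+\delta(\lambda_s)}$, and it fixes $e_{\sf start}$. By (\ref{e:curve}), the polynomial $P'=P+\delta\circ C_s$ satisfies
\begin{equation}\label{e:shift}
 \val_s(P')=\val_s(P)+\delta(\lambda_s),\qquad P'(r)=P(r)+\delta(\lambda_{s*r}).
\end{equation}
So every $\delta$ carries the distribution of the move $(s,P)$ to that of $(s,P')$. Every $\delta$ also preserves the distributions of the fillers. A terminal component of $s$ has level $N$. A form that is $(N-1)$-admissible for a pair containing it vanishes at $\lambda_s$, and so preserves its distribution. Hence $F\in\cA_{N-1}$.

(b) Let $B_1,\dots,B_L\in\cA_h$, and let $\delta$ be $(h-1)$-admissible for $(x,y)$. For each index $z$ of level greater than $h$, choose a form $\delta_{x,z}$ that agrees with $\delta$ on $V(x)$ and vanishes on $V(z)$. If $x$ has level at least $h$, then $\delta$ vanishes on $V(x)$ and we take the zero form. Otherwise the levels of $x$ and $z$ differ by at least two, and such a form exists by Lemma \ref{l:generic}. Choose $\delta_{y,z}$ in the same way.

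The $(x,y)$ entry of $B_1\cdots B_L$ is the sum of $\prod_iB_i(x_{i-1},x_i)$ over all sequences $x=x_0,x_1,\dots,x_L=y$ in $\cI$. We map each sequence to one from $\delta x$ to $\delta y$.
\begin{itemize}
\item If no $x_i$ has level greater than $h$, apply $\delta$ to every term.
\item Otherwise let $b$ and $b'$ be the first and last positions with level greater than $h$. Apply $\delta_{x,x_b}$ to $x_0,\dots,x_b$. Leave $x_b,\dots,x_{b'}$ unchanged. Apply $\delta_{y,x_{b'}}$ to $x_{b'},\dots,x_L$.
\end{itemize}
In the second case the prescriptions agree at $b$ and $b'$, since the two forms fix $x_b$ and $x_{b'}$ respectively. The new endpoints are $\delta x$ and $\delta y$.

In both cases each consecutive pair is either unchanged or moved by a form that is $h$-admissible for it. So every factor keeps its value. All levels are preserved, and so are $x_b$ and $x_{b'}$. The image therefore determines which forms were applied, and the map is injective. Both sets of sequences have $|\cI|^{L-1}$ elements, so the map is a bijection. Thus the $(x,y)$ and $(\delta x,\delta y)$ entries of the product are equal.\qed

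{\em Proof of Theorem \ref{t:main}.} Use the system of Section \ref{s:linear} with $N=t+1$. It has $q\ge12DN$ and $q=O(t)$. Hence $d\le n\le2q^9(2N+1)=O(t^{10})$ and $m=O(Nq^8q^{13})=O(t^{22})$.

By Lemma \ref{l:product} and induction, all matrices stored after at most $t$ steps lie in $\cA_0$. Every form is $0$-admissible for $(j,j)$ when $j$ is a move at $s_0$. So the output satisfies $\pi_{\delta j}=\pi_j$ for all such $j$ and all $\delta$. Choose $\delta$ with $\delta(\lambda_{s_0})=1$. By (\ref{e:shift}), it maps the moves at $s_0$ with value $0=u(s_0)$ injectively to moves with value $1$. Hence $Y(\pi)\ge X(\pi)$, and Lemma \ref{l:embed} applies.

For the normal case, replace $f_j$ by the strictly positive distribution $\tilde f_j=(f_j+a)/2$. The new likelihood matrix is still in $\cA_{N-1}$, so again $Y(\pi)\ge X(\pi)$. The vector $\widehat\pi$ still fits exactly, and $g(\pi)-a$ is halved. Pinsker's inequality now gives $\Lambda(\pi)\ge(68N)^{-2}$.

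Let ${\bf y}_i$ be the $i$th unit vector of $\Re^{d+1}$. Let the first $d$ coordinates of $\theta_j$ be the numbers $\log\tilde f_j(i)$, and choose the last coordinate so that all $\theta_j$ have a common norm $R$. The $N(\theta_j,I)$ density at ${\bf y}_i$ is
\[
 (2\pi)^{-(d+1)/2}e^{-(1+R^2)/2}\,\tilde f_j(i).
\]
The constant factor affects neither $\Lambda$ nor membership in $\cA_{N-1}$.\qed

{\em Proof of Corollary \ref{c:pd}.} By Appendix A.1, we may apply Theorem \ref{t:main} with $3t+2$ steps, so that $N=3t+3$. Moreover, $\Psi\ge n\Lambda\ge2q^9/(34N)^2>1$.\qed

{\em Proof of Corollary \ref{c:lp}.} Summing the constraints shows that feasible points have $|x|\le1$ in the packing program and $|x|\ge1$ in the covering program. The vector $\widehat\pi$ attains $1$ in both. A feasible $x\ne0$ has $\|g(x)-a\|_1=\bigl||x|-1\bigr|$, and $\pi=x/|x|$ has $\|g(\pi)-g(x)\|_1=\bigl||x|-1\bigr|$. Hence
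\begin{equation}\label{e:lpfit}
 \|g(\pi)-a\|_1\le2\,\bigl||x|-1\bigr| .
\end{equation}
Normalization is free, so $Y(\pi)\ge X(\pi)$ as in the proof of Theorem \ref{t:main}. By Lemma \ref{l:embed}, the left side is at least $1/(24N)$.\qed

\noindent{\bf A.3 Proof of Theorem \ref{t:upper}}
\smallskip

We have $H\tau=O\{c_0\log(1/c_0)\}\sqrt\varepsilon$. So for small $c_0$ we may assume $\beta\le1/4$. Each $D_j$ is convex and satisfies $x_jD_j(x)\le1$. Also $D_j(x')\le D_j(x)/c$ whenever $x'\ge cx$ with $c>0$.

\smallskip
{\em Step 1: $D_j(x^k)\le1+\beta$ and $z^{k+1}\le2z^k$ for all $j$ and $k$.} Note that $D_j(x^0)\le1$. Whenever $D_j(x^k)\le1+\beta$, we have
\[
 D_j(y^k)\le\frac{1+\beta}{1-\tau}\le1+2\beta,
\]
and hence $z_j^{k+1}\le e^{1/2}z_j^k\le2z_j^k$. If $z^k_j\ge1/\tau$, then $y_j^k\ge1$, so $D_j(y^k)\le1$ and $z_j$ does not increase. Thus $z_j\le2/\tau$ up to and including the first time $k$ at which $D_j(x^k)>1+\beta$.

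Suppose that such a $k$ exists. For $\max(0,k-H)\le s\le k$ we have $x^k\ge(1-\tau)^Hx^s$, so
\[
 D_j(x^s)\ge(1-H\tau)(1+\beta)\ge1+3\beta/4 .
\]
This excludes $s=0$, so $k>H$. For $k-H\le s<k$ we have $y^s=x^s+(1-\tau)(x^s-x^{s-1})$. Convexity gives
\[
 D_j(y^s)\ge D_j(x^s)+(1-\tau)\{D_j(x^s)-D_j(x^{s-1})\}\ge1+\beta/2 .
\]
So $z_j$ grows by a factor of at least $e^{1/8}$ in each of $H$ iterations. Then $z_j^k\ge\zeta e^{H/8}\ge4/\tau$, which is a contradiction.

\smallskip
{\em Step 2: a curvature inequality.} Let $\Phi(x)=|x|-\sum_ia_i\log g_i(x)$, so that $\nabla_j\Phi=1-D_j$. Write
\begin{align*}
 \mathcal B(x,y)&=\Phi(x)-\Phi(y)-\langle\nabla\Phi(y),x-y\rangle,\\
 \KL(v,z)&=\sum_j\{v_j\log(v_j/z_j)-v_j+z_j\}.
\end{align*}
Drop the index $k$, and mark index $k+1$ by $+$. We claim that
\begin{equation}\label{e:curv}
 \mathcal B(x^+,y)\le(1-\tau)\mathcal B(x,y)+8\tau^2\KL(z^+,z).
\end{equation}
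Fix $i$. Put $s=\tau g_i(z)/g_i(y)\in(0,1)$ and $r=g_i(z^+)/g_i(z)-1$, which lies in $[-1,1]$ by Step 1. Let $\psi(s)=-s-\log(1-s)=\sum_{e\ge2}s^e/e$. The coefficient of $a_i$ in $\mathcal B(x^+,y)$ is $\psi(-rs)\le r^2\psi(s)$. Its coefficient in $(1-\tau)\mathcal B(x,y)$ is nonnegative and equals
\[
 \psi(s)+\tau\log(1-s)+\{\tau+(1-\tau)\log(1-\tau)\}\ \ge\ \psi(s)-\frac{\tau s}{1-s}.
\]
The first coefficient therefore exceeds the second by at most
\[
 \frac{r^2\tau s}{1-s}=\frac{\tau^2r^2g_i(z)}{(1-\tau)g_i(x)}\le\frac{\tau^2}{(1-\tau)g_i(x)}\sum_jf_j({\bf y}_i)\frac{(z_j^+-z_j)^2}{z_j},
\]
by the Cauchy--Schwarz inequality. Sum over $i$ with weights $a_i$, and use $D_j(x)/(1-\tau)\le2$. Since $(v-1)^2\le4(v\log v-v+1)$ on $[0,2]$, we obtain (\ref{e:curv}).

\smallskip
{\em Step 3: summation.} Let $v=\widehat\pi+\zeta(1,\dots,1)$ and $K_k=\KL(v,z^k)$. The point $z^+$ minimizes $\langle\nabla\Phi(y),\cdot\rangle+4\beta\KL(\cdot,z)$ over vectors with all entries at least $\zeta$. Its optimality condition gives
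\[
 \langle\nabla\Phi(y),z^+-v\rangle\le4\beta\{K_k-K_{k+1}-\KL(z^+,z)\}.
\]
Expanding around $y$ and using convexity,
\[
 \Phi(x^+)\le(1-\tau)\{\Phi(x)-\mathcal B(x,y)\}+\tau\Phi(v)+\tau\langle\nabla\Phi(y),z^+-v\rangle+\mathcal B(x^+,y).
\]
Put $\mu=4\beta\tau=32H\tau^2$, so that $8\tau^2\le\mu\le1/8$. With (\ref{e:curv}), we get
\begin{equation}\label{e:rec}
 \Phi(x^{k+1})-\Phi(v)\le(1-\tau)\{\Phi(x^k)-\Phi(v)\}+\mu(K_k-K_{k+1}).
\end{equation}
Summation by parts bounds $\sum_{k<T}(1-\tau)^{T-1-k}(K_k-K_{k+1})$ by a convex combination of $K_0,\dots,K_{T-1}$. Its weights are $(1-\tau)^{T-1}$ for $k=0$ and $\tau(1-\tau)^{T-1-k}$ for $k\ge1$. The same combination of the $z^k$ equals $x^{T-1}$. Also $K_k\le2\log(2/\zeta)+|z^k|\le H+|z^k|$. So the sum is at most $H+|x^{T-1}|\le H+2|x^T|$.

Let $\Gamma=\Phi(x^T)-\Phi(\widehat\pi)$. Direct calculation gives
\[
 \Gamma=\Lambda(\pi)+|x^T|-1-\log|x^T|,
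\]
so $\Lambda(\pi)\le\Gamma$ and $|x^T|\le2\Gamma+2$. Furthermore, $0\le\Phi(v)-\Phi(\widehat\pi)\le\tau^2$ and $\Phi(x^0)-\Phi(\widehat\pi)\le m$. Iterating (\ref{e:rec}) and using $(1-\tau)^Tm\le\tau^2$ gives
\[
 \Gamma\le2\tau^2+\mu(H+4\Gamma+4).
\]
Hence $\Lambda(\pi)\le\Gamma=O(H^2\tau^2)$, which is at most $\varepsilon$ for small $c_0$. The bound on $T$ follows from its definition.\qed

\noindent{\bf A.4 Proof of Theorem \ref{t:parallel}}
\smallskip

Suppose that a language has circuits of quasi-polynomial size and depth $O(\ell^b)$, where $b>0$. We show that the exponent $b$ can be multiplied by a fixed constant less than one.

\smallskip
{\em The claim system.} We follow Goldwasser, Kalai and Rothblum (2015). At a constant factor in depth and a polynomial cost in size, arrange the circuit in layers $0,\dots,L$ with $L=O(\ell^b)$. Each layer is indexed by $\{0,1\}^\mu$, where $2\le\mu=\log^{O(1)}\ell$. Layer $L$ holds the input bits, their negations and constants. Each gate of layer $k<L$ is the NAND of two gates of layer $k+1$. The output is a gate $z_0$ of layer $0$.

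Put $N=L(2\mu+1)$ and $D=\mu$, and let $q$ be the least power of two that is at least $12DN$. Let $U_k$ be the multilinear polynomial over $\FF$ that interpolates the values of layer $k$. Let $W_k(z,x,y)$ be the multilinear polynomial that interpolates the indicator that gate $z$ has ordered inputs $x,y$. Then
\begin{equation}\label{e:gkr}
 U_k(z)=\sum_{x,y\in\{0,1\}^\mu}W_k(z,x,y)\{1-U_{k+1}(x)U_{k+1}(y)\}\qquad(z\in\FF^\mu),
\end{equation}
because both sides are multilinear in $z$ and agree on $\{0,1\}^\mu$.

For $k<L$ and $0\le i\le2\mu$, the states at level $k(2\mu+1)+i$ are the tuples $(k,z,r_1,\dots,r_i)$ with $z\in\FF^\mu$ and $r_1,\dots,r_i\in\FF$. At level $0$ we keep only $s_0=(0,z_0)$. The true value of a state is the sum in (\ref{e:gkr}), with the first $i$ coordinates of $(x,y)$ fixed at $r_1,\dots,r_i$ and the others summed over $\{0,1\}$. The states at level $N$ are the pairs $(L,z)$, with true value $U_L(z)$.
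\begin{itemize}
\item For $i<2\mu$, the successor appends $r$, and $\val_s(P)=P(0)+P(1)$. Condition (\ref{e:consistent}) holds because the summand has degree at most two in each variable.
\item For $i=2\mu$, write $(r_1,\dots,r_{2\mu})=(x,y)$. The successor is $(k+1,x+r(y-x))$, and
\[
 \val_s(P)=W_k(z,x,y)\{1-P(0)P(1)\}.
\]
Condition (\ref{e:consistent}) holds with $P_s(r)=U_{k+1}\{x+r(y-x)\}$, which has degree at most $\mu$.
\end{itemize}
This is a claim system of width $q^{3\mu}$, and $u(s_0)\in\{0,1\}$ is the output of the circuit.

\smallskip
{\em The new circuit.} The associated mixture problem has bit length $\exp(\log^{O(1)}\ell)$. Only its terminal components depend on the input, through the signs $\chi\{c\,U_L(z)\}$. Each sign is a parity of input bits, possibly negated. So the problem can be written down in depth $O(\log\ell)$, with everything else hard-wired.

In case (a), run the assumed algorithm with $\varepsilon=(35N)^{-2}$. By Lemma \ref{l:embed}, its output has $X(\pi)>Y(\pi)$. Hence $u(s_0)=1$ exactly when the moves at $s_0$ with value $1$ outweigh those with value $0$. This comparison has polylogarithmic depth. In case (c), take $\varepsilon=1/(49N)$, use (\ref{e:lpfit}), and make the same comparison.

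In case (b), first delete the moves at $s_0$ whose value is not $1$. If $u(s_0)=1$, the exact fit survives, and the maximum of $l/n$ is $\sum_ia_i\log a_i$. If $u(s_0)=0$, all remaining weight vectors have $X=0$, and the maximum is smaller by at least $(34N)^{-2}$. Accuracy $\varepsilon=(34N)^{-2}/3$ separates the two cases by a hard-wired threshold.

If the algorithm is randomized, take the majority of $O(\ell)$ independent runs. The error probability falls below $2^{-\ell}$, so some fixed choice of random bits works for all inputs.

Put $\alpha'=2\alpha$ in cases (a) and (b), and $\alpha'=\alpha$ in case (c). Then $\alpha'<1$. The new circuit decides the same language, has quasi-polynomial size, and has depth
\[
 N^{\alpha'}\log^{O(1)}\ell=O\bigl(\ell^{\,b(1+\alpha')/2}\bigr).
\]
A language in P has circuits of polynomial size and depth. Finitely many repetitions of the construction bring the exponent below any given $\eta$, and the size remains quasi-polynomial.\qed

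\section*{References}
\small
\begin{description}\setlength{\itemsep}{0pt}
\item Aaronson, S. and Wigderson, A. (2009). Algebrization: a new barrier in complexity theory. {\em ACM Trans. Comput. Theory} 1.
\item Allamigeon, X., Gaubert, S. and Vandame, N. (2022). No self-concordant barrier interior point method is strongly polynomial. {\em Proc. STOC}.
\item Arjevani, Y., Shamir, O. and Shiff, R. (2019). Oracle complexity of second-order methods for smooth convex optimization. {\em Math. Program.} 178.
\item Auslender, A. and Teboulle, M. (2006). Interior gradient and proximal methods for convex and conic optimization. {\em SIAM J. Optim.} 16.
\item Berkholz, C. and Nordstr\"om, J. (2016). Near-optimal lower bounds on quantifier depth and Weisfeiler--Leman refinement steps. {\em Proc. LICS}.
\item Cai, J.-Y., F\"urer, M. and Immerman, N. (1992). An optimal lower bound on the number of variables for graph identification. {\em Combinatorica} 12.
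\item Condon, A. (1994). A theory of strict P-completeness. {\em Comput. Complexity} 4.
\item Criado, F., Mart\'{\i}nez-Rubio, D. and Pokutta, S. (2022). Fast algorithms for packing proportional fairness and its dual. arXiv:2109.03678.
\item Diakonikolas, J. and Kornowski, G. (2026). Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805.
\item Goldwasser, S., Kalai, Y. T. and Rothblum, G. N. (2015). Delegating computation: interactive proofs for muggles. {\em J. ACM} 62.
\item Hanzely, F., Richt\'arik, P. and Xiao, L. (2021). Accelerated Bregman proximal gradient methods for relatively smooth convex optimization. {\em Comput. Optim. Appl.} 79.
\item Kalai, Y. T., Raz, R. and Regev, O. (2016). On the space complexity of linear programming with preprocessing. {\em Proc. ITCS}.
\item Kim, Y., Carbonetto, P., Stephens, M. and Anitescu, M. (2020). A fast algorithm for maximum likelihood estimation of mixture proportions using sequential quadratic programming. {\em J. Comput. Graph. Statist.} 29.
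\item Koenker, R. and Mizera, I. (2014). Convex optimization, shape constraints, compound decisions, and empirical Bayes rules. {\em J. Amer. Statist. Assoc.} 109.
\item Kyng, R., Wang, D. and Zhang, P. (2020). Packing LPs are hard to solve accurately, assuming linear equations are hard. {\em Proc. SODA}.
\item Lee, Y. T. and Sidford, A. (2014). Path finding methods for linear programming. {\em Proc. FOCS}.
\item Lichter, M., Ponomarenko, I. and Schweitzer, P. (2019). Walk refinement, walk logic, and the iteration number of the Weisfeiler--Leman algorithm. {\em Proc. LICS}.
\item Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. {\em Ann. Statist.} 11.
\item Lund, C., Fortnow, L., Karloff, H. and Nisan, N. (1992). Algebraic methods for interactive proof systems. {\em J. ACM} 39.
\item Pilla, R. S., Bartolucci, F. and Lindsay, B. G. (2006). Model building for semiparametric mixtures. arXiv:math/0606077.
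\item Trevisan, L. and Xhafa, F. (1998). The parallel complexity of positive linear programming. {\em Parallel Process. Lett.} 8.
\item Wang, H., Ibrahim, S. and Mazumder, R. (2021). Nonparametric finite mixture models with possible shape constraints: a cubic Newton approach. arXiv:2107.08535.
\item Zhang, Y., Cui, Y., Sen, B. and Toh, K.-C. (2022). On efficient and scalable computation of the nonparametric maximum likelihood estimator in mixture models. arXiv:2208.07514.
\item Zhao, R. (2022). The generalized multiplicative gradient method for a class of convex optimization problems over symmetric cones. arXiv:2207.13198.
\end{description}

\end{document}
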